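# Sample Complexity of Subgroup-Fair Classification: Optimal Rates and a Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair classifier is trained on a sample, but its fairness guarantee is needed in the population. For one binary sensitive attribute that is available at prediction time, the fairness violation can be made independent of the complexity of the model class. It has been unclear whether this persists when protected groups overlap or the attribute is withheld. This paper determines the minimax sample complexity of agnostic subgroup-fair classification up to universal constants. Let $d$ and $k$ be the VC dimensions of the model class and the group family, $\varepsilon$ the excess risk, and $\delta$ the excess fairness violation. Every setting requires order $d/\varepsilon^2+k/\delta^2$ observations. For attribute-aware demographic parity, this also suffices. For attribute-aware equal opportunity, the additional cost is of order $d/(\varepsilon\delta)$. For equalized odds, and for all three criteria in the attribute-blind setting, it is of order $d/\delta^2$. The first two rates improve on uniform convergence and cannot be attained by any method that returns a mixture of models from the class. The lower bound for equalized odds holds with only two binary attributes.

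## 1 Introduction

Classifiers used in lending, hiring and health care are often required to treat protected groups alike. Common requirements are *demographic parity* (DP), which equalizes selection rates (Dwork et al., 2012), *equal opportunity* (EO), which equalizes true positive rates, and *equalized odds*, which equalizes true and false positive rates (Hardt et al., 2016). Since a person can belong to several protected groups, these requirements are naturally imposed on a family $\mathcal G$ of overlapping groups (Kearns et al., 2018).

The model class $\mathcal H$ is usually far richer than $\mathcal G$, and the tolerance for unfairness may be far tighter than the tolerance for error. Write $d$ and $k$ for the VC dimensions of $\mathcal H$ and $\mathcal G$. Write $\varepsilon$ for the permitted excess risk and $\delta$ for the permitted excess fairness violation. The central issue is whether the large dimension $d$ must be paid at the small tolerance $\delta$.

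Existing guarantees come from two lines of work. The first imposes the constraints on the sample and applies uniform convergence (Agarwal et al., 2018; Donini et al., 2018; Kearns et al., 2018). Up to logarithmic factors, it needs
$$
\frac{d}{\varepsilon^2}+\frac{d+k}{\delta^2}\tag{1}
$$
observations. This is the best distribution-free bound that we know of for general group families.

The second line enforces fairness on separate data. Woodworth et al. (2017) consider equalized odds for one binary attribute that is observed at prediction time. When all four label–group cells have constant probability, their two-step method needs only $O(d/\varepsilon^2+1/\delta^2)$ observations. Its second step corrects each group separately, which requires disjoint and observed groups. Cotter et al. (2019) treat general constraints using two datasets, with guarantees that involve a feasibility margin or a bound on the Lagrange multipliers. Post-processing methods for overlapping groups start from an accurate or multicalibrated regression function (Globus-Harris et al., 2023; Xian and Zhao, 2024). Minimax rates are known under smoothness and margin assumptions (Zeng et al., 2024), where Hou and Zhang (2024) also identify a cost of attribute blindness.

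These results leave two questions open in the distribution-free setting.

**Q1 (Overlapping Groups).** When the attribute is available at prediction time, can the term $d/\delta^2$ in (1) be removed for an arbitrary group family?

**Q2 (Attribute Blindness).** Can it be removed when the attribute is available only during training?

This paper answers both. The answer to Q1 is different for each of the three criteria, and the answer to Q2 is negative. Our contributions are as follows.

- **Optimal rates.** We determine the sample complexity of all three criteria in both settings, without logarithmic gaps (Theorem 3).
- **An algorithm for arbitrary group families.** We remove $d/\delta^2$ for DP and reduce it to $d/(\varepsilon\delta)$ for EO. No assumption is made on group sizes, overlaps or strict feasibility. The first stage selects a classifier that can be repaired cheaply, a property that generalizes faster than fairness does. The second stage performs the repair.
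- **Matching lower bounds.** In particular, the guarantee of Woodworth et al. (2017) becomes impossible when a second binary attribute is protected or when the attribute is withheld. Both statements hold with all label–group cells of constant probability.

## 2 Preliminaries

### 2.1 Subgroup Fairness

Let $(X,A,Y)\sim P$ consist of features, a sensitive attribute in an arbitrary space, and a label $Y\in\{0,1\}$. We write $Pu$ for the expectation of $u$ and $P_nu$ for its average over $n$ independent observations. The letter $C$ and the symbols $\gtrsim$ and $\asymp$ refer to universal constants. To avoid measurability issues, $\mathcal H$ and $\mathcal G$ are taken to be countable.

A classifier is a function $p(x,a)\in[0,1]$ giving the probability of predicting $1$. Its risk is $R(p)=P|Y-p|$, and its empirical risk is $R_n(p)$. Groups are indicator functions $g(a)\in\{0,1\}$ from a family $\mathcal G$.

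**Definition 1 (Fairness Violation).** For a weight $W\in\{1,Y,1-Y\}$, let $r_W(p)=P[Wp]/P[W]$, with $0/0=0$, and let
$$
V_W(p)=\sup_{g\in\mathcal G}\big|P[Wg\,(p-r_W(p))]\big|.
$$
The violation $V(p)$ is $V_1(p)$ for DP, $V_Y(p)$ for EO, and $\max\{V_Y(p),V_{1-Y}(p)\}$ for equalized odds. A classifier is *$\tau$-fair* if $V(p)\le\tau$.

This is the measure of Kearns et al. (2018). It multiplies the gap between a group's rate and the overall rate by the group's mass $P[Wg]$. Their false positive criterion is EO with the two labels exchanged, so our EO results cover it.

### 2.2 Fair Agnostic Learning

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers. For $\tau\in[0,1]$, the benchmark is the best $\tau$-fair mixture,
$$
R^*_\tau=\inf\{R(h):h\in\operatorname{conv}\mathcal H,\ V(h)\le\tau\}.
$$
We consider distributions for which such a mixture exists. This is automatic if $\mathcal H$ contains a constant classifier.

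In the *attribute-aware* setting, classifiers may use $(x,a)$. In the *attribute-blind* setting, the members of $\mathcal H$ and the learner's output use only $x$. The training data contain $A$ in both settings.

**Definition 2 (Sample Complexity).** A classifier $p$ is *successful* if $R(p)\le R^*_\tau+\varepsilon$ and $V(p)\le\tau+\delta$. The sample complexity $n^*(d,k,\varepsilon,\delta)$ is the least $n$ with the following property. For every $\mathcal H$ and $\mathcal G$ of VC dimensions at most $d$ and $k$, and every $\tau$, some learner using $n$ observations returns a successful classifier with probability at least $3/4$ under every $P$.

The learner may be randomized, and its output need not lie in $\operatorname{conv}\mathcal H$. The following theorem is our main result.

**Theorem 3 (Trichotomy).** *For all $d,k\ge1$ and $\varepsilon,\delta\in(0,2^{-11}]$,*
$$
n^*(d,k,\varepsilon,\delta)\asymp\frac d{\varepsilon^2}+\frac k{\delta^2}+
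\begin{cases}
0,&\text{attribute-aware DP},\\[2pt]
d/(\varepsilon\delta),&\text{attribute-aware EO},\\[2pt]
d/\delta^2,&\text{attribute-aware equalized odds},\\[2pt]
d/\delta^2,&\text{attribute-blind, all three criteria}.
\end{cases}
$$
*The upper bounds hold for every $\tau$. The lower bounds hold for $\tau=0$, even if the learner only has to compete with the exactly fair members of $\mathcal H$.*

The upper bounds are Proposition 4 and Theorem 7. The lower bounds are Propositions 10–14.

### 2.3 Audits and Constrained Risk Minimization

We express the constraints as linear tests. Let
$$
\mathcal D_0=\{(\pm g,\tau):g\in\mathcal G\}\cup\{(\pm1,0)\},\qquad \mathcal D=\operatorname{conv}\mathcal D_0 .
$$
An *audit* is a pair $(f,c)\in\mathcal D$. It consists of a function $f(a)\in[-1,1]$ and an allowance $c\in[0,1]$. Let $\mathcal F$ be the set of functions that occur in audits. For a target rate $r\in[0,1]$, define
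$$
U_W(p,r)=\sup_{(f,c)\in\mathcal D_0}\big\{P[Wf\,(p-r)]-c\big\}.
$$
The supremum over $\mathcal D$ is the same. The audits $(\pm1,0)$ give $U_W(p,r)\ge P[W]\,|r_W(p)-r|\ge0$. Consequently,
$$
V_W(p)\le\tau+2U_W(p,r),\qquad\text{and}\qquad U_W(p,r_W(p))=0\ \text{ if }V_W(p)\le\tau.\tag{2}
$$

The next proposition is the known bound (1) without logarithms. Its proof is in Appendix 6.1.

**Proposition 4.** *For every criterion and both settings, $C(d/\varepsilon^2+(d+k)/\delta^2)$ observations suffice, with output in $\operatorname{conv}\mathcal H$.*

This gives the last two upper bounds of Theorem 3. It also gives the first two when $\delta>\varepsilon$.

## 3 Upper Bounds for Attribute-Aware Classification

This section treats DP and EO for $0<\delta\le\varepsilon<1/2$. We first find the best response to a single audit, then show that its value generalizes, and finally combine the responses to many audits. The following parameters let us treat both criteria together.

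| | $W$ | $\theta$ | $\kappa$ | $B$ |
|---|---|---|---|---|
| DP | $1$ | $\delta/\varepsilon$ | $0$ | $\delta/\varepsilon$ |
| EO | $Y$ | $0$ | $\varepsilon/2$ | $1$ |

### 3.1 The Conditional Risk of a Repair

We minimize a fairness-regularized risk one point at a time, a technique used by Menon and Williamson (2018) and, for surrogate losses, by Song et al. (2026). Here the accuracy term is the distance to a base prediction $h\in[0,1]$. Since $A$ is observed, the audit value $u=f(A)$ is known at prediction time. The minimizer therefore requires no knowledge of $P$.

For DP, we minimize $\theta|t-h|+u(t-r)$ over predictions $t\in[0,1]$. A minimizer $T$ and the minimum value $\psi$ are
$$
T(h,u)=\begin{cases}0,&u>\theta,\\ h,&|u|\le\theta,\\ 1,&u<-\theta,\end{cases}
\qquad
\psi(h,r,u)=[u]_\theta\,h-ru-(-u-\theta)_+,\tag{3}
$$
where $[u]_\theta$ denotes $u$ clipped to $[-\theta,\theta]$.

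For EO, an audit sees only positive examples, whereas a changed prediction affects the risk under both labels. We therefore limit the size of the change. Minimizing $u(t-r)$ over $t\in[(1-2\varepsilon)h,\,(1-2\varepsilon)h+2\varepsilon]$ gives
$$
T(h,u)=(1-2\varepsilon)h+2\varepsilon\mathbf 1\{u<0\},\qquad
\psi(h,r,u)=(1-2\varepsilon)uh+(\varepsilon-r)u-\varepsilon|u|.\tag{4}
$$
In this case $|T-h|\le2\varepsilon$ everywhere.

For both criteria, $T\in[0,1]$ and
$$
\psi(h,r,u)=\theta\,|T(h,u)-h|+u\,(T(h,u)-r).\tag{5}
$$
For functions $h$ and $f$, we evaluate $T(h,f)$ and $\psi(h,r,f)$ pointwise.

**Lemma 5.** *If $h$ is $\tau$-fair, there is an $r\in[0,1]$ such that*
$$
P\big[W(\psi(h,r,f)+2\kappa|f|)\big]\le c\qquad\text{for all }(f,c)\in\mathcal D.
$$

*Proof.* For DP, take $r=r_W(h)$. The choice $t=h$ shows that $\psi(h,r,u)\le u(h-r)$, and (2) applies.

For EO, take $r=\varepsilon+(1-2\varepsilon)r_W(h)$. Then $\psi(h,r,u)+\varepsilon|u|=(1-2\varepsilon)u\,(h-r_W(h))$. By (2), the expectation in the lemma is at most $(1-2\varepsilon)c\le c$. ∎

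### 3.2 Generalization of the Conditional Risk

The term $d/\delta^2$ in (1) comes from estimating $P[Wfh]$ to accuracy $\delta$ for all $h$. The conditional risk avoids this in two ways. In (3), the coefficient of $h$ is at most $\delta/\varepsilon$ in absolute value. In (4), the coefficient is of order $|u|$, but the term $-\varepsilon|u|$ absorbs a relative error of order $\varepsilon$.

For audits $z=(f,c)$ and $z'=(f',c')$, let $\rho(z,z')=P|f-f'|+|c-c'|$, and let $\rho_n$ be its empirical version. We assume that, for a sufficiently large constant $C$,
$$
n\ge C\Big(\frac{Bd}{\varepsilon\delta}+\frac k{\delta^2}\Big).\tag{6}
$$

**Lemma 6.** *Under (6), the following hold together with probability at least $7/8$.*

1. *$|R(h)-R_n(h)|\le\varepsilon$ for all $h\in\operatorname{conv}\mathcal H$.*
2. *$|\rho(z,z')-\rho_n(z,z')|\le\delta$ for all $z,z'\in\mathcal D_0$.*
3. *For all $h\in\operatorname{conv}\mathcal H$, $r\in[0,1]$ and $f\in\mathcal F$,*
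$$
\big|(P-P_n)\big[W(\psi(h,r,f)+\kappa|f|)\big]\big|\le\delta+\kappa P[W|f|].
$$

The proof is in Appendix 6.2.

### 3.3 A Two-Stage Algorithm

The response $T(h,f)$ is discontinuous in $f$, so the class of all responses may be too large for uniform convergence. We instead generate audits online and average the responses. This scheme goes back to Blackwell (1956) and is standard in multicalibration (Gupta et al., 2022; Haghtalab et al., 2023). To avoid a logarithmic factor, the auditor runs exponential weights along a hierarchy of nets, following Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015).

Let $m=\lceil\log_2(1/\delta)\rceil$. Let $\mathcal N_0$ consist of one point of $\mathcal D_0$. For $1\le j\le m$, let $\mathcal N_j\subseteq\mathcal D_0$ be a smallest $2^{-j}$-net under $\rho_n$. Form a tree whose level $j$ is $\mathcal N_j$ by joining each node to a nearest node in the preceding level. Delete nodes that have no descendant in level $m$.

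Put $\eta_j=\sqrt{kj2^j/n}$. For a vector $\Lambda$ indexed by the leaves $\mathcal N_m$, set $\Phi_z(\Lambda)=\Lambda(z)$ at each leaf $z$. At a node $v$ of level $j-1$, set
$$
\Phi_v(\Lambda)=\frac1{\eta_j}\log\sum_{v'\text{ child of }v}\exp\big(\eta_j\Phi_{v'}(\Lambda)\big).\tag{7}
$$
Let $\Phi$ be the function at the root. Its gradient is a probability distribution on the leaves.

---

**Algorithm 1: Two-Stage Subgroup-Fair Classification**

**Input:** two independent samples of size $n$; the parameters $\varepsilon,\delta,\tau$; the criterion (DP or EO).

**Step 1 (Select a repairable classifier).** Using the first sample, call $(h,r)\in\operatorname{conv}\mathcal H\times[0,1]$ *feasible* if
$$
P_n\big[W(\psi(h,r,f)+\kappa|f|)\big]\le c+\delta\qquad\text{for all }(f,c)\in\mathcal D.\tag{8}
$$
Choose a feasible $(\hat h,\hat r)$ that minimizes $R_n(h)$ to within $\varepsilon$. If no pair is feasible, choose any pair. Build the tree from the same sample.

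**Step 2 (Repair it).** Let $(X_t,A_t,Y_t)$ be the second sample, with weights $W_t$. For $t=1,\dots,n$:

1. Compute $q_t=\nabla\Phi(\ell_1+\dots+\ell_{t-1})$ and the audit $(f_t,c_t)=\sum_zq_t(z)\,z\in\mathcal D$.
2. Define the classifier $p_t=T(\hat h,f_t)$.
3. Set $\ell_t(f,c)=W_tf(A_t)\big(p_t(X_t,A_t)-\hat r\big)-c$.

**Output:** $\hat p=\frac1n\sum_{t=1}^np_t$.

---

Step 1 is a convex program, since its objective and constraints are affine in $(h,r)$.

**Theorem 7.** *Under (6), with probability at least $3/4$, Algorithm 1 returns a classifier satisfying*
$$
R(\hat p)\le R_\tau^*+C\varepsilon,\qquad V(\hat p)\le\tau+C\delta.
$$

The proof is in Appendix 6.3. The quantity $Bd/(\varepsilon\delta)$ equals $d/\varepsilon^2$ for DP and $d/(\varepsilon\delta)$ for EO. Dividing $\varepsilon$ and $\delta$ by a common constant therefore gives the first two upper bounds of Theorem 3.

**Remark 8 (Rates at a Fixed Sample Size).** For DP, one classifier attains excess risk $O(\sqrt{d/n})$ and violation $\tau+O(\sqrt{k/n})$. Thus accuracy depends only on the model class, and fairness depends only on the group family. For EO with $d\ge k$ and $n\ge Cd^2/k$, the same violation costs a worst-case excess risk of order $d/\sqrt{kn}$.

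## 4 Lower Bounds

Throughout this section, $\tau=0$ and $\varepsilon,\delta\le2^{-11}$. In each construction, a successful classifier must reveal parameters about which the sample carries little information.

### 4.1 A Common Construction

The feature space consists of two points $x_0,x_1$ and a block $\{1,\dots,d\}\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, let
$$
h_\sigma(x_0)=0,\qquad h_\sigma(x_1)=1,\qquad h_\sigma(i,b)=\mathbf 1\{b=\sigma_i\}.
$$
The class $\mathcal H=\{h_\sigma\}$ has VC dimension $d$ and does not use $A$.

For $|\gamma|\le1/2$, let $Q_{\sigma,\gamma}$ be the distribution on the block under which $i$ is uniform and $b=\sigma_i$ with probability $(1+\gamma)/2$. Write $Q_0$ for the uniform distribution on the block. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$
\mathrm{KL}(Q_{\sigma,\gamma}\,\|\,Q_{\sigma',\gamma})=\frac\gamma d\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}d.\tag{9}
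$$
For a $[0,1]$-valued function $p$ on the block, put $s_i=p(i,+1)-p(i,-1)$ and $S=\frac1d\sum_i\sigma_is_i$. Then
$$
Q_{\sigma,\gamma}\,p=Q_0\,p+\gamma S/2.\tag{10}
$$
For $p=h_\sigma$, we have $S=1$ and $Q_0\,p=1/2$. We use the following form of the lemma of Assouad (1983).

**Lemma 9.** *Suppose that $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le K$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Suppose also that an estimator $s\in[-1,1]^d$ based on $n$ observations achieves $S\ge1/2$ with probability at least $3/4$ under every $P_\sigma$. Then $n\ge1/(32K)$.*

*Proof.* For uniformly random $\sigma$, the assumption gives $\mathbb ES\ge\frac38-\frac14=\frac18$. Pair the sign vectors that differ only in coordinate $i$. Then $\mathbb E[\sigma_is_i]$ is at most the largest total variation distance between the paired sample distributions. By Pinsker's inequality, this is at most $\sqrt{nK/2}$. ∎

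We first record the classical agnostic lower bound.

**Proposition 10.** *For every criterion and both settings, $n^*\gtrsim d/\varepsilon^2$.*

*Proof.* Let $A$ be constant, so that all classifiers are fair. Let $Y$ be uniform, and let $X\mid Y\sim Q_{\sigma,(2Y-1)\gamma}$ with $\gamma=4\varepsilon$. By (10), $R(p)=(1-\gamma S)/2$. Success therefore implies $S\ge1/2$. Apply (9) and Lemma 9. ∎

### 4.2 Equal Opportunity

The hard case for EO is a large group with few positive examples.

**Proposition 11.** *For attribute-aware EO with one binary attribute, $n^*\gtrsim d/(\varepsilon\delta)$.*

*Proof.* By Proposition 10, we may assume $\delta\le\varepsilon$. Let $\mathcal G$ consist of $g(a)=a$, and put $\mu=\delta/(2\varepsilon)$ and $\gamma=16\varepsilon$. Define $P_\sigma$ as follows.

- With probability $1/2$, $(A,Y)=(1,0)$ and $X\sim Q_0$.
- With probability $\mu$, $(A,Y)=(1,1)$ and $X\sim Q_{\sigma,\gamma}$.
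- With probability $1/2-\mu$, $(A,Y)=(0,1)$. In this case $X=x_1$ with probability $(1+\gamma)/2$, and $X=x_0$ otherwise.

The classifier $h_\sigma$ has true positive rate $(1+\gamma)/2$ in both groups. It is exactly fair and has risk $1/2-\gamma/4$.

For a general classifier $p$, compute $S$ and $Q_0\,p$ from its restriction to $A=1$. Then
$$
V(p)=\mu\,\big|Q_0\,p+\gamma S/2-r_Y(p)\big|,\qquad R(p)=\tfrac12\big(1-r_Y(p)+Q_0\,p\big).
$$
If $V(p)\le\delta$, these identities give $R(p)\ge1/2-\gamma S/4-\varepsilon$. Success thus implies $\gamma(1-S)/4\le2\varepsilon$, that is, $S\ge1/2$. Apply Lemma 9 with $K=4\mu\gamma^2/d=512\,\varepsilon\delta/d$. ∎

### 4.3 Equalized Odds

For equalized odds, the constraints of two overlapping groups can tie the overall accuracy to a weak signal in one cell.

**Proposition 12.** *For attribute-aware equalized odds with two binary attributes, $n^*\gtrsim d/\delta^2$. This holds even when every value of $(A,Y)$ has probability at least $1/10$.*

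*Proof.* Let $A=(A_1,A_2)\in\{0,1\}^2$. Let $\mathcal G$ consist of the two coordinate functions, so its VC dimension is one. Put $\gamma=128\delta\le1/16$. Let $Y$ be uniform and independent of $A$, and give the four values of $A$ the probabilities
$$
\pi_{10}=\frac1{4-6\gamma},\qquad \pi_{00}=\pi_{01}=\pi_{11}=(1-2\gamma)\pi_{10}.
$$
Each of these exceeds $1/5$. In cells $00$ and $11$, let $X=x_Y$. In cell $01$, let $X\sim Q_0$ independently of $Y$. In cell $10$, let $X\mid Y\sim Q_{\sigma,(2Y-1)\gamma}$.

For a classifier $p$, let $J_a$ be its true positive rate minus its false positive rate in cell $a$, and let $J=\sum_a\pi_aJ_a$. Compute $S$ from the restriction of $p$ to cell $10$. Then
$$
R(p)=(1-J)/2,\qquad J_{01}=0,\qquad J_{10}=\gamma S.
$$

For $h_\sigma$, we have $J_{00}=J_{11}=1$ and $J_{10}=\gamma$. The $\pi$-weighted average of $J_a$ equals $1/2$ on $\{A_1=1\}$, on $\{A_2=1\}$, and overall. In every cell, the two rates of $h_\sigma$ are $(1\pm J_a)/2$. Hence $h_\sigma$ satisfies equalized odds exactly and has risk $1/4$.

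Now let $p$ be successful. For each $g\in\mathcal G$, subtracting the false positive constraint from the true positive constraint gives
$$
\Big|\sum_ag(a)\,\pi_a(J_a-J)\Big|\le4\delta.
$$
The difference between these sums for the two groups is
$$
\pi_{10}(\gamma S-J)+\pi_{01}J=\pi_{10}\gamma\,(S-2J).
$$
Since $\pi_{10}\ge1/4$, we obtain $|S-2J|\le32\delta/\gamma=1/4$. The risk bound gives $2J\ge1-4\varepsilon$, so $S\ge1/2$. Apply Lemma 9 with $K=4\gamma^2/d$. ∎

If only $A_1$ were protected in this example, the method of Woodworth et al. (2017) would compete with $h_\sigma$ using $O(d/\varepsilon^2+1/\delta^2)$ observations.

### 4.4 The Attribute-Blind Setting

**Proposition 13.** *In the attribute-blind setting with one binary attribute, $n^*\gtrsim d/\delta^2$ for each of the three criteria.*

*Proof.* Let $A$ and $Y$ be independent and uniform on $\{0,1\}$. Let $\mathcal G$ consist of $g(a)=a$, and put $\gamma=128\delta$. Writing $[x]$ for a point mass, let
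$$
X\mid A,Y\ \sim\ \begin{cases}
\frac12Q_0+\frac12[x_0],&Y=0,\\[2pt]
\frac12Q_0+\frac12[x_1],&Y=1,\ A=0,\\[2pt]
\frac12Q_{\sigma,\gamma}+(\frac12-\frac\gamma4)[x_1]+\frac\gamma4[x_0],&Y=1,\ A=1.
\end{cases}
$$
For a blind classifier $p$, put $D=p(x_1)-p(x_0)$. Its false positive rates agree across the two groups. By (10), its true positive rate in group $1$ exceeds that in group $0$ by $\Delta=\gamma(S-D)/4$. For all three criteria, it follows that
$$
V(p)=|\Delta|/8,\qquad R(p)=\tfrac12-\tfrac14(D+\Delta).
$$
The classifier $h_\sigma$ has $S=D=1$, so it is exactly fair and has risk $1/4$. A successful $p$ therefore has $|\Delta|\le8\delta$ and $D\ge1-4\varepsilon-8\delta$. Thus $S\ge D-32\delta/\gamma\ge1/2$. Apply Lemma 9 with $K=4\gamma^2/d$. ∎

Every member of $\operatorname{conv}\mathcal H$ is blind in this construction. A learner that returns a mixture from $\mathcal H$ therefore needs order $d/\delta^2$ observations even in the attribute-aware setting. No such learner can attain the rates of Theorem 7.

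### 4.5 The Cost of the Group Family

**Proposition 14.** *For every criterion and both settings, $n^*\gtrsim k/\delta^2$, even when $|\mathcal H|=2$.*

*Proof.* Use the class of Section 4.1 with $d=1$, and write $x_\pm=(1,\pm1)$. It suffices to consider attribute-aware learners.

*Construction.* Let $A$ be uniform on $\{\pm1\}^k$, and let $Y$ be uniform and independent of $A$. For each nonempty $u\subseteq\{1,\dots,k\}$, let $\chi_u(a)=\prod_{i\in u}a_i$. The family $\mathcal G=\{(1+\chi_u)/2\}$ has $N=2^k-1$ members, so its VC dimension is at most $k$.

Put $\gamma=256\delta\le1/8$. For a sign $\sigma$ and a nonempty set $v$, define $P_{\sigma,v}$ by giving $(x_1,x_0,x_+,x_-)$ the conditional probabilities
$$
\tfrac18(1,3,2,2)\ \text{ if }Y=0,\qquad
\tfrac18(3,1,2,2)+\tfrac{\gamma\chi_v(A)}8(-\sigma,\sigma,1,-1)\ \text{ if }Y=1.
$$
Let $P_0$ be the distribution obtained by setting $\gamma=0$. Under $P_{\sigma,v}$, the true and false positive rates of $h_\sigma$ do not depend on $A$. Hence $h_\sigma$ is exactly fair for all three criteria, and its risk is $3/8$.

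*Consequences of success.* For a classifier $p$, put $D(a)=p(x_1,a)-p(x_0,a)$ and $s(a)=p(x_+,a)-p(x_-,a)$. Let $\bar D$ and $\bar s$ be their means. We have $|R(p)-(\frac12-\frac{\bar D}8)|\le\frac\gamma8$, so success implies $\bar D\ge1-8\varepsilon-\gamma\ge3/4$.

Take $W=1$ for DP and $W=Y$ otherwise. The numbers $\beta_u=(16/\gamma)P_0[W\chi_up]$ can be computed from $p$. The violation on group $u$ is $\frac12|P_{\sigma,v}[W\chi_up]|$. Hence success implies
$$
\big|\beta_u+\mathbb E_A[\chi_u\chi_v(s-\sigma D)]\big|\le\tfrac18\qquad\text{for all }u\neq\emptyset.\tag{11}
$$

*Small $k$.* Taking $u=v$ in (11) shows that $\sigma=\operatorname{sign}(\beta_v+\bar s)$. For fixed $v$, the Kullback–Leibler divergence between $P_{+,v}$ and $P_{-,v}$ is at most $C\gamma^2$. Lemma 9 with $d=1$ gives $n\gtrsim1/\delta^2$, which proves the claim for $k<20$.

*Large $k$.* Let $\mathcal L=\{u:|\beta_u|\ge5/8\}$. Since $|s-\sigma D|\le2$, (11) and Parseval's identity imply $|\mathcal L|\le16$ on success. If also $\sigma\bar s\le0$, then (11) with $u=v$ gives $v\in\mathcal L$. Redefine $\mathcal L$ to be empty whenever it has more than $16$ elements, and set $\operatorname{sign}(0)=1$. Success then implies that $\sigma=\operatorname{sign}(\bar s)$ or $v\in\mathcal L$.

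Draw $(\sigma,v)$ uniformly. Let $L_{\sigma,v}$ be the likelihood ratio of the sample with respect to $P_0$. For one observation, the ratio has the form $1+\gamma\chi_v(A)\zeta_\sigma(X,Y)$ with $|\zeta_\sigma|\le1$. Under $P_0$, the attribute $A$ is independent of $(X,Y)$. Therefore
$$
\mathbb E_0[L_{\sigma,v}L_{\sigma,v'}]=1\quad(v\ne v'),\qquad \mathbb E_0L_{\sigma,v}^2\le M:=e^{n\gamma^2}.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P(\sigma=\operatorname{sign}\bar s)\le\frac12+\max_\sigma\mathbb E_0\Big|\frac1N\sum_vL_{\sigma,v}-1\Big|\le\frac12+\sqrt{\frac MN},
$$
$$
\mathbb P(v\in\mathcal L)\le\max_\sigma\frac1N\,\mathbb E_0\sum_{v\in\mathcal L}L_{\sigma,v}\le4\sqrt{\frac MN}.
$$
A success probability of $3/4$ thus requires $M\ge N/400$. For $k\ge20$, this gives $n\gamma^2\ge k/4$. ∎

A sum of three terms is at most three times their maximum. Propositions 10–14 therefore give all the lower bounds in Theorem 3.

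## 5 Conclusion

We have determined the minimax sample complexity of agnostic subgroup-fair classification for three criteria, with and without the sensitive attribute at prediction time. For $\delta\le\varepsilon$, the dimension of the model class is paid at rate $1/\varepsilon^2$ under attribute-aware DP, at rate $1/(\varepsilon\delta)$ under attribute-aware EO, and at rate $1/\delta^2$ in the remaining cases.

The rates are worst-case over classes of given VC dimensions, and particular classes may be easier. They concern randomized classifiers, mass-weighted violations and constant confidence. We make no claim about running time, which depends on the cost of optimizing over $\mathcal H$ and $\mathcal G$.

## 6 Appendix

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For a function class $\mathcal U$, define the Gaussian complexity
$$
w_n(\mathcal U)=\sup_{o_1,\dots,o_n}\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iu(o_i),
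$$
where the outer supremum is over all samples. We use four standard facts (Vershynin, 2018, Chapters 5–8).

**(F1) VC classes.** A binary class of VC dimension at most $d$, where $d\ge1$, has an $L_2(Q)$-net of radius $\zeta$ and size at most $(2/\zeta)^{Cd}$. This holds for every probability measure $Q$ and every $\zeta\in(0,1]$. By Dudley's inequality, its Gaussian complexity is at most $C\sqrt{d/n}$.

**(F2) Symmetrization and contraction.** If $0\in\mathcal U$, then $\mathbb E\sup_u|(P-P_n)u|\le Cw_n(\mathcal U)$. Taking the convex hull leaves $w_n$ unchanged. Composing with a $1$-Lipschitz function, or multiplying by a fixed function bounded by $1$, does not increase it.

**(F3) Talagrand's majorizing measure theorem.** For every bounded $E\subset\mathbb R^n$,
$$
\mathbb E\sup_{e\in E}\langle\xi,e\rangle\asymp\inf_{(E_l)}\sup_{e\in E}\sum_{l\ge0}2^{l/2}\operatorname{dist}(e,E_l).
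$$
The distance is Euclidean, and the infimum is over subsets $E_l\subseteq E$ with $|E_0|=1$ and $|E_l|\le2^{2^l}$.

**(F4) Gaussian concentration.** If $Z$ is an $L$-Lipschitz function of $\xi$, then $\mathbb E(Z-\mathbb EZ)^4\le CL^4$.

In particular, $0\in\mathcal F$ and $w_n(\mathcal F)\le C\sqrt{k/n}$. The proofs below also use Lemmas 15 and 16, which are proved in Appendix 6.4.

### 6.1 Proof of Proposition 4

Apply Lemma 15 to $\mathcal U=\{Wf:f\in\mathcal F\}$ with $B=1$ and $\lambda=\delta/2$. Combine it with (F1), (F2) and Markov's inequality. With probability at least $3/4$,
$$
|(P-P_n)[Wf(h-r)]|\le\delta\qquad\text{and}\qquad|R(h)-R_n(h)|\le\varepsilon
$$
for all $h\in\operatorname{conv}\mathcal H$, $r\in[0,1]$, $f\in\mathcal F$, and each weight $W$ used by the criterion.

Call $h\in\operatorname{conv}\mathcal H$ admissible if, for each such $W$, the empirical version of $U_W(h,r)$ is at most $\delta$ for some $r\in[0,1]$. By (2), every $\tau$-fair mixture is admissible, and every admissible mixture is $(\tau+4\delta)$-fair. An admissible mixture that minimizes $R_n$ to within $\varepsilon$ has risk at most $R_\tau^*+3\varepsilon$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

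### 6.2 Proof of Lemma 6

Since $B\ge\delta/\varepsilon$, condition (6) implies $n\ge Cd/\varepsilon^2$. By (F1) and (F2), the expected suprema in parts 1 and 2 are at most $C\sqrt{d/n}$ and $C\sqrt{k/n}$, respectively.

For part 3, expand $W(\psi+\kappa|f|)$ using (3) or (4). Each term that does not involve $h$ has the form $bW\varphi(f)$, where $|b|\le1$ and $\varphi$ is a fixed $1$-Lipschitz function with $\varphi(0)=0$. By (F2), these terms have expected uniform deviation at most $C\sqrt{k/n}$.

The remaining term is $uh$ times a constant in $[0,1]$. Here $u=[f]_\theta$ for DP and $u=Wf$ for EO. In both cases $|u|\le B$, and the class of such $u$ contains $0$ and has Gaussian complexity at most $C\sqrt{k/n}$. Lemma 15 with $\lambda=\varepsilon/2$ gives
$$
\mathbb E\sup_{u,h}\Big\{|(P-P_n)(uh)|-\frac\varepsilon2P|u|\Big\}\le C\Big(\sqrt{\frac kn}+\frac{Bd}{\varepsilon n}\Big).
$$
For DP, the subtracted term is at most $\varepsilon\theta/2=\delta/2$. For EO, it equals $\kappa P[W|f|]$.

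All the suprema above are nonnegative. A large constant in (6) makes their expectations arbitrarily small multiples of $\varepsilon$ in part 1, and of $\delta$ in parts 2 and 3. Markov's inequality and a union bound complete the proof. ∎

### 6.3 Proof of Theorem 7

Condition on a first sample that satisfies the conclusions of Lemma 6.

*The first stage.* Let $h\in\operatorname{conv}\mathcal H$ be $\tau$-fair, and take $r$ from Lemma 5. By part 3 of Lemma 6, every audit satisfies
$$
P_n[W(\psi(h,r,f)+\kappa|f|)]\le P[W(\psi(h,r,f)+2\kappa|f|)]+\delta\le c+\delta.
$$
Thus $(h,r)$ is feasible, and part 1 gives
$$
R(\hat h)\le R_\tau^*+3\varepsilon.\tag{12}
$$
Applying part 3 in the other direction to the feasible pair $(\hat h,\hat r)$ gives
$$
P[W\psi(\hat h,\hat r,f)]\le c+2\delta\qquad\text{for all }(f,c)\in\mathcal D.
$$
Take $(f,c)=(f_t,c_t)$ and use (5). Since $W=1$ whenever $\theta\ne0$, we obtain
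$$
P[Wf_t(p_t-\hat r)]-c_t\le2\delta-\theta P|p_t-\hat h|.\tag{13}
$$

*The second stage.* The classifier $p_t$ depends only on observations before time $t$. The conditional mean of $\ell_t$ given those observations is therefore
$$
\bar\ell_t(f,c)=P[Wf(p_t-\hat r)]-c.
$$
This function is $1$-Lipschitz under $\rho$. By part 2 of Lemma 6, every point of $\mathcal D_0$ is within $\rho$-distance $2\delta$ of a leaf. Hence
$$
nU_W(\hat p,\hat r)\le2\delta n+\max_{z\in\mathcal N_m}\sum_t\ell_t(z)+\max_{z\in\mathcal N_m}\sum_t(\bar\ell_t-\ell_t)(z).\tag{14}
$$

We apply Lemma 16 to both sums. Using a regret bound to control the noise sum is a device of Nemirovski et al. (2009). Both $\ell_t$ and $\bar\ell_t-\ell_t$ take values in $[-2,2]$. For $z=(f,c)$ and $z'=(f',c')$,
$$
|\ell_t(z)-\ell_t(z')|\le|f(A_t)-f'(A_t)|+|c-c'|\le3.
$$
The conditional second moment of this difference is therefore at most $3\rho(z,z')$. Centering does not increase it, so both sequences satisfy the hypotheses of the lemma.

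For the centered sequence, the linear term in Lemma 16 has mean zero. For the sequence $\ell_t$, it equals $\sum_t\mathbb E\,\bar\ell_t(f_t,c_t)$, which is bounded by (13). Convexity gives $P|\hat p-\hat h|\le\frac1n\sum_tP|p_t-\hat h|$. Substituting into (14), we obtain
$$
\mathbb E\big[U_W(\hat p,\hat r)+\theta P|\hat p-\hat h|\big]\le4\delta+C\sqrt{k/n}\le C\delta.
$$

*Conclusion.* Both terms inside the expectation are nonnegative. By Markov's inequality, their sum is at most $8C\delta$ with conditional probability at least $7/8$. On this event, (2) gives $V(\hat p)\le\tau+16C\delta$.

For DP, we also get $P|\hat p-\hat h|\le8C\delta/\theta=8C\varepsilon$. For EO, $|\hat p-\hat h|\le2\varepsilon$ everywhere. The risk bound follows from (12) and $R(\hat p)\le R(\hat h)+P|\hat p-\hat h|$. The total failure probability is at most $1/4$. ∎

### 6.4 Useful Lemmas

#### 6.4.1 A Deviation Bound for Products

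The next lemma separates the complexities of the two factors in a product class. It combines offset symmetrization (Liang et al., 2015) with a use of (F3) similar to that of Maurer (2016).

**Lemma 15.** *Let $\mathcal U$ be a class of functions with values in $[-B,B]$ that contains $0$. Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. For every $\lambda\in(0,1]$,*
$$
\mathbb E\sup_{u\in\mathcal U,\ h\in\operatorname{conv}\mathcal H}\big\{|(P-P_n)(uh)|-\lambda P|u|\big\}\le C\Big(w_n(\mathcal U)+\frac{Bd}{\lambda n}\Big).
$$

*Proof.* By scaling, assume $B=1$. By convexity, it suffices to take $h\in\mathcal H$. Write $w=w_n(\mathcal U)$.

*Symmetrization.* We have
$$
-\lambda P|u|=-\tfrac\lambda2(P+P_n)|u|+\tfrac\lambda2(P_n-P)|u|.
$$
By (F2), the last term contributes at most $Cw$. In the remaining supremum, Jensen's inequality lets us replace $P$ by the empirical measure $P_n'$ of an independent sample. Exchanging paired observations leaves $(P_n'+P_n)|u|$ unchanged. We may therefore insert independent uniform signs $e_i$ and separate the two samples. This bounds the remaining expectation by
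$$
\frac2n\,\mathbb E\sup_{u,h}\Big\{\Big|\sum_ie_iu_ih_i\Big|-\frac\lambda2\|u\|_1\Big\},
$$
where functions are identified with their vectors of sample values.

Take $e_i=\operatorname{sign}\xi_i$, so that $e_i=\sqrt{\pi/2}\,\mathbb E[\xi_i\mid e_i]$. Apply Jensen's inequality again, and use $\|u\|_1\ge\|u\|_2^2$. It now suffices to prove, for each fixed sample, that
$$
\mathbb E\sup_{u,h}\Big\{|\langle\xi,uh\rangle|-\frac\lambda3\|u\|_2^2\Big\}\le C\Big(nw+\frac d\lambda\Big).\tag{15}
$$

*A bound on each ball.* For $L>0$, let $E=\{u\in\mathcal U:\|u\|_2\le L\}$ and $Z(L)=\sup_{u\in E,\,h\in\mathcal H}|\langle\xi,uh\rangle|$. We claim that
$$
\mathbb EZ(L)\le C(nw+L\sqrt d).\tag{16}
$$
By (F3), there are sets $E_l\subseteq E$ with $|E_l|\le2^{2^l}$ such that
$$
\sum_l2^{l/2}\operatorname{dist}(u,E_l)\le Cnw\qquad\text{for all }u\in E.
$$
For each nonzero $v\in E_l$, apply (F1) to the probability measure with weights $v_i^2/\|v\|_2^2$. This gives a set $\mathcal H_{l,v}\subseteq\mathcal H$ of size at most $2^{2^l}$ such that every $h\in\mathcal H$ satisfies
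$$
\min_{h'\in\mathcal H_{l,v}}\|v(h-h')\|_2\le2L\,2^{-2^l/(Cd)}.
$$
If $v=0$, or if the right side exceeds $L$, a single hypothesis has this property.

Let $E'_0=\{0\}$ and $E'_{l+1}=\{vh':v\in E_l,\ h'\in\mathcal H_{l,v}\}$. Then $|E'_{l+1}|\le2^{2^{l+1}}$. The identity $uh-vh'=(u-v)h+v(h-h')$ gives
$$
\operatorname{dist}(uh,E'_{l+1})\le\operatorname{dist}(u,E_l)+2L\,2^{-2^l/(Cd)}.
$$
Also, $\operatorname{dist}(uh,E_0')\le L$ and $\sum_l2^{l/2}2^{-2^l/(Cd)}\le C'\sqrt d$. Apply (F3) to the set of products $uh$. This set contains $0$, so the absolute value in $Z(L)$ costs at most a factor of two. This proves (16).

*Peeling.* For $j\ge0$, put $L_j^2=2^jd/\lambda^2$, $Z_j=Z(L_j)$ and $a_j=2^jd/(12\lambda)$. If $j$ is the least index with $\|u\|_2\le L_j$, then $\frac\lambda3\|u\|_2^2\ge2a_j-\frac d{6\lambda}$. The supremum in (15) is therefore at most
$$
\frac d{6\lambda}+\sup_j(\mathbb EZ_j-a_j)+\sum_j(Z_j-\mathbb EZ_j-a_j)_+.
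$$
By (16), the middle term is at most $C(nw+d/\lambda)$. The variable $Z_j$ is $L_j$-Lipschitz in $\xi$, and $(x-a)_+\le x^4/a^3$ for $a>0$. By (F4), the $j$th summand has expectation at most $CL_j^4/a_j^3\le C'2^{-j}/\lambda$. Summing over $j$ proves (15). ∎

#### 6.4.2 Regret of the Auditor

**Lemma 16.** *Fix a first sample on which $|\rho-\rho_n|\le\delta$, and let $n\ge Ck/\delta^2$. Let $\ell_1,\dots,\ell_n:\mathcal D_0\to[-2,2]$ be any adapted sequence of random functions such that*
$$
\mathbb E\big[(\ell_t(z)-\ell_t(z'))^2\mid\text{past}\big]\le3\rho(z,z')\qquad\text{for all }z,z'\in\mathcal D_0.
$$
*With $q_t=\nabla\Phi(\ell_1+\dots+\ell_{t-1})$,*
$$
\mathbb E\max_{z\in\mathcal N_m}\sum_t\ell_t(z)\le\sum_t\mathbb E\langle q_t,\ell_t\rangle+C\sqrt{kn}.
$$

*Proof.* *The tree.* By (F1), $\log|\mathcal N_j|\le Ckj$ for $j\ge1$. Write $z^{(j)}$ for the level-$j$ ancestor of a leaf $z$. An edge between levels $j$ and $j+1$ has $\rho_n$-length at most $3\cdot2^{-j}$. Since $\delta\le2\cdot2^{-m}$, we obtain
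$$
\rho(z,z^{(j)})\le6\cdot2^{-j}+\delta\le8\cdot2^{-j}.\tag{17}
$$
Moreover, $\sum_j\eta_j\le C\sqrt{km2^m/n}$ and $m2^m\le4/\delta^2$. The assumption on $n$ therefore ensures $\sum_j\eta_j\le1/6$.

*Smoothness of the potential.* Let $v$ be a node of level $j-1$. For each child $v'$, put $\omega_{vv'}=\exp(\eta_j(\Phi_{v'}-\Phi_v))$. These weights sum to one, and $\nabla\Phi_v=\sum_{v'}\omega_{vv'}\nabla\Phi_{v'}$. Thus $q=\nabla\Phi$ gives each leaf the product of the weights along its path.

Fix a direction $\ell:\mathcal D_0\to[-2,2]$. Differentiating (7) twice in this direction gives
$$
\partial_\ell^2\Phi_v=\sum_{v'}\omega_{vv'}\,\partial_\ell^2\Phi_{v'}+\eta_j\operatorname{Var}_{v'\sim\omega_v}\langle\nabla\Phi_{v'},\ell\rangle.
$$
By Jensen's inequality, the variance is at most the mean of $(\ell(z)-\ell(v))^2$ over leaves $z$ drawn from $\nabla\Phi_v$. Unrolling the recursion yields
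$$
\partial_\ell^2\Phi\le\sum_zq(z)\sum_{j=1}^m\eta_j\big(\ell(z)-\ell(z^{(j-1)})\big)^2.
$$
Along the segment from $\Lambda$ to $\Lambda+\ell$, each $\Phi_v$ changes by at most $2$. Each $q(z)$ therefore grows by a factor of at most $\exp(4\sum_j\eta_j)\le2$. Taylor's theorem gives, with $q$ now evaluated at $\Lambda$,
$$
\Phi(\Lambda+\ell)\le\Phi(\Lambda)+\langle q,\ell\rangle+\sum_zq(z)\sum_j\eta_j\big(\ell(z)-\ell(z^{(j-1)})\big)^2.
$$

*Summation.* Apply this inequality at each time $t$. Since $q_t$ is determined by the past, (17) bounds the conditional expectation of the last term by $C\sum_j\eta_j2^{-j}$. By (7), $\Phi(\Lambda)\ge\max_z\Lambda(z)$ and $\Phi(0)\le\sum_j\log|\mathcal N_j|/\eta_j$. Summing over $t$, the remainder is at most
$$
C\sum_{j=1}^m\Big(\frac{kj}{\eta_j}+n\eta_j2^{-j}\Big)=2C\sqrt{kn}\sum_{j=1}^m\sqrt{j2^{-j}}\le C'\sqrt{kn}.\qquad∎
$$
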